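\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hj}{\hat\jmath}

\title{Log-Concave Bandits With Best-Action Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{best-action query} tells a bandit learner which arm is best in the current round. \citet{BCMS} proved that $k$ queries lower the regret to $\widetilde{\mathcal O}(T/k)$ when the arms are independent, whereas correlated arms can force regret $\Omega(\sqrt{T-k})$. Their hard distribution is supported on two curves. We determine how far this impossibility extends to \emph{Gaussian} and, more generally, \emph{log-concave} rewards. If the noise is known up to its scale and a shock common to all arms, queries have an all-or-nothing effect: the worst-case regret is $\Omega(\sqrt T)$ for $k\le cT^{m/(m+1)}$ and at most \emph{zero} for $k\ge CT^{m/(m+1)}$. We identify the integer $m\ge2$ for every log-concave noise law, in terms of a polytope defined by its covariance. In the worst case over laws with $n$ arms, the critical budget is $\Theta_n(T^{1-1/\max\{3,n-1\}})$. If the covariance is unknown, the critical budget is $\Theta(T^{2/3})$ for two Gaussian arms, but linear in $T$ for three. For unknown log-concave laws, zero regret is attainable exactly when all but a $\Theta(1/n)$ fraction of the rounds may be queried. None of the thresholds has a logarithmic gap.
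\end{abstract}

\tableofcontents

\section{Introduction}

In a multi-armed bandit with \emph{best-action queries}, a learner chooses among $n$ arms for $T$ rounds, and in at most $k$ of them an oracle points to the arm with the highest current reward. Such queries were introduced by \citet{Russo}, who showed that the optimal regret under full feedback is of order $\min\{\sqrt T,T/k\}$. Under bandit feedback, \citet{BCMS} found a dichotomy. With independent arms the same rate holds up to logarithms. With correlated arms the regret is $\Omega(\sqrt{T-k})$ for every budget, already for $n=2$.

The distribution behind the second result is unusual. The optimal arm wins only half of the rounds, yet it loses the other half by an amount that is negligible compared with its advantage in expectation. A query therefore yields no information and almost no extra reward. Two jointly Gaussian arms cannot behave in this way, however strongly they are correlated. This leads to the question of the present paper:
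\begin{center}
\emph{Up to which budget can the $\sqrt T$ lower bound be proved\\ with Gaussian or log-concave rewards?}
\end{center}

We answer it with matching bounds. We write the rewards as the sum of a mean vector, a shock common to all arms, and a multiple of a log-concave vector that we call the \emph{shape}. The covariance of the shape places the arms at $n$ points of a Euclidean space. The \emph{depth} $h$ is the largest dimension of a face of their convex hull that has an arm in its relative interior. For instance, independent noises have depth $0$, and if one noise is the average of $n-1$ independent ones, the depth is $n-2$. Let $m=\max\{2,h\}$.

Our first result is a lower bound. For \emph{every} shape, a budget of $cT^{m/(m+1)}$ queries leaves the regret at $\Omega(\sqrt T)$. The exponent is at least $2/3$, compared with the $1/2$ at which queries start to help for independent arms. It grows with the depth because an arm whose noise averages that of other arms can be optimal in expectation and still almost never win a round.

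Our second result shows that this bound cannot be improved for any shape. With $CT^{m/(m+1)}$ queries, a learner who knows the shape has nonpositive regret on every instance. The regret thus falls from $\sqrt T$ to zero when the budget grows by a constant factor, and no $T/k$ regime occurs. While the algorithm of \citet{BCMS} discards the answers of the oracle, ours uses nothing else: it fits the means to the observed winning frequencies. The difficulty is that the relevant arms may win only a few times, and that their noises may have very different scales. We handle this with a stability estimate that needs no lower bound on the winning probabilities. It rests on the convexity of the fitted means in the \emph{logarithms} of those probabilities.

Finally, we consider an unknown shape. Here three Gaussian arms defeat a linear number of queries, although two cannot. For general log-concave rewards, the $\Omega(\sqrt{T-k})$ bound persists until $T-k$ is of order $k/n$, and fails beyond that point. Table~\ref{tab:results} collects the results.

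\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Correlated rewards} & \textbf{Regret $\Omega(\sqrt{T-k})$ if} & \textbf{Regret $\le0$ if}\\
\midrule
Arbitrary \citep{BCMS} & $k<T$ & $k=T$\\
\midrule
Known shape of depth $h$ & $k\lesssim T^{1-1/\max\{3,h+1\}}$ & $k\gtrsim T^{1-1/\max\{3,h+1\}}$\\
Worst known shape & $k\lesssim T^{1-1/\max\{3,n-1\}}$ & $k\gtrsim T^{1-1/\max\{3,n-1\}}$\\
Gaussian, unknown covariance, $n=2$ & $k\lesssim T^{2/3}$ & $k\gtrsim T^{2/3}$\\
Gaussian, unknown covariance, $n\ge3$ & $k\le T/100$ & $T-k\lesssim k/n$\\
Unknown log-concave law & $T-k\gtrsim k/n$ & $T-k\lesssim k/n$\\
\bottomrule
\end{tabular}
\caption{Critical budgets. Hidden constants depend on the shape in the second row, on $n$ in the third, and are absolute elsewhere.}
\label{tab:results}
\end{table}

\subsection{Related Works}

\paragraph{Queries and probes}
The closest work is \citet{BCMS}. From it we take the decomposition of the regret into mistakes and a query surplus, and, in Section~\ref{sec:unknown}, the idea of giving the winner the same law in two instances. \citet{DGLR} treat a sublinear budget of pairwise probes under full feedback. \citet{Bhaskara} and \citet{Guan} let a bandit learner probe a few arms in every round. The latter obtains bounded regret for independent arms and a $\sqrt T$ lower bound for correlated ones when only the winner and its reward are observed, again from a family with uninformative winners. The use of a common shock to mask small differences between arms appears in \citet{GL}. To our knowledge, critical budgets for correlated Gaussian or log-concave rewards have not been determined before.

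\paragraph{Random utility models}
Recovering mean utilities from choice probabilities is a classical problem in econometrics. The inversion that our algorithm performs goes back to \citet{HM}; see \citet{BGH} for its monotonicity and \citet{GS} for its formulation as a convex program. The log-concavity of choice probabilities is a known consequence of Pr\'ekopa's theorem \citep{CN}. Learning a best item or a ranking in random utility models is studied by \citet{SG} and \citet{AMM}. Our objective is different, since we must bound the selection error \emph{relative to the surplus of a query}, which can be arbitrarily small.

\paragraph{Stability of optimal transport}
The same inversion is the dual of a semi-discrete transport problem. \citet{BK} prove that its cells are stable in measure, a result we use as Lemma~\ref{lem:moved}. They also give a Lipschitz bound for the dual vector, whose constant diverges as the smallest cell mass or the separation between the points tends to zero. \citet{Ruan} proves $L^2$ stability of potentials for log-concave sources. We need the value of the potential at one point, in the presence of vanishing cells, and the sharp modulus is then only H\"older.

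\section{Log-Concave Bandits With Best-Action Queries}\label{sec:model}

There are $n\ge2$ arms. The reward vectors $X_1,\dots,X_T$ are independent copies of a vector $X\in\R^n$ with mean $\mu$. In round $t$, based on the past only, the learner either \emph{pulls} an arm $I_t$ or issues a \emph{query}. In the second case $I_t$ is the \emph{winner} of the round, that is, the arm maximizing $X_{t,a}$, with ties broken by a fixed order. In both cases the learner sees $I_t$, and collects and observes $X_{t,I_t}$. The set $\mathcal Q$ of query rounds must satisfy $|\mathcal Q|\le k$.

Let $\star$ be an arm with the largest mean, and let $\Delta_a:=\mu_\star-\mu_a$ be the gap of arm $a$. The \emph{surplus} of a query is $g:=\E[\max_aX_{1,a}]-\mu_\star\ge0$. The regret of an algorithm $\mathfrak A$ is
\begin{equation}\label{eq:regret}
R_{T,k}(\mathfrak A):=T\mu_\star-\E\sum_{t\le T}X_{t,I_t}=\E\sum_{t\notin\mathcal Q}\Delta_{I_t}-g\,\E|\mathcal Q|.
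\end{equation}
An instance is \emph{normalized} if all means lie in $[0,1]$ and all variances are at most $1$. Our lower bounds use normalized instances, and our upper bounds need no normalization.

\paragraph{Shapes}
A random vector is \emph{log-concave} if it has a log-concave density on the affine hull of its support. A \emph{shape} is the law of a centered log-concave vector $\xi\in\R^n$ with $\operatorname{Var}(\xi_a-\xi_b)>0$ for all $a\ne b$. An instance \emph{has shape} $\xi$ if
\[
X=\mu+B\mathbf 1+s\,\xi
\]
for some $s>0$ and some centered scalar $B$, the \emph{common shock}, which may depend on $\xi$. Every log-concave $X$ in which no two arms differ by a constant has a shape, namely $X-\mu$.

Since $B$ can absorb $s\xi_n$, only the differences $\xi_a-\xi_n$ matter. After whitening them we may assume that
\[
\xi_a=\ip{v_a}{Z},\qquad a\in[n]:=\{1,\dots,n\}.
\]
Here $Z\in\R^d$, with $1\le d\le n-1$, is \emph{isotropic} (centered, with identity covariance) and has a log-concave density $f$. The points $v_1,\dots,v_n$ are distinct and their affine hull is $\R^d$.

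Each $v_a$ lies in the relative interior of exactly one face of the polytope $\operatorname{conv}\{v_1,\dots,v_n\}$, possibly the polytope itself. The dimension $h_a$ of that face is the \emph{depth} of arm $a$, and arms of depth zero are called \emph{vertices}. We set
\[
h:=\max_ah_a,\qquad m:=\max\{2,h\}.
\]
These numbers depend only on the covariance of $\xi$. We always have $h\le n-2$, because $h\le d$ and all arms are vertices when $d=n-1$.

We use the following standard properties. Throughout, $\Ball(\rho)$ is the open ball of radius $\rho$ around the origin.

\begin{fact}\label{fact}
\begin{enumerate}
\item[(i)] Affine images and independent tuples of log-concave vectors are log-concave. For convex sets $A,A'$ and $t\in(0,1)$, we have $\Pp(Z\in(1-t)A+tA')\ge\Pp(Z\in A)^{1-t}\Pp(Z\in A')^t$ \citep{Prekopa}.
\item[(ii)] An isotropic log-concave density $f$ on $\R^d$ satisfies $f\le C_d$ everywhere and $f\ge c_d>0$ on $\Ball(1/9)$ \citep[Theorem~5.14]{LV}. Also, $f(z)\le Ce^{-c|z|}$ for some $c,C>0$ \citep[Lemma~2.2.1]{BGVV}.
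\item[(iii)] If $Y$ is a centered log-concave scalar with variance $\sigma^2>0$ and density $f_Y$, then $f_Y\le1/\sigma$ and $\Pp(|Y|\ge t\sigma)\le e^{1-t}$ for $t\ge0$ \citep[Lemmas~5.5 and~5.7]{LV}. Moreover, $f_Y\le e\,f_Y(0)$ \citep{Fradelizi}.
\end{enumerate}
\end{fact}

\section{When Queries Leave the Regret Unchanged: Budgets Below the Threshold}\label{sec:lower}

We begin with the lower bound. Fix a shape and a distinguished arm $j$. Let $\theta_a=0$ if $a$ is a vertex or $a=j$, and $\theta_a=-1$ otherwise. With $e_j$ the $j$-th coordinate vector, the two hard instances are
\begin{equation}\label{eq:hard}
X^\pm=\bigl(\tfrac12+B\bigr)\mathbf 1+s\,Y^\pm,\qquad Y^\pm=\theta\pm\delta e_j+\xi,
\end{equation}
where $B$ is an independent log-concave shock of constant size. Arm $j$ is the only optimal arm in $X^+$, and it is suboptimal in $X^-$.

Three requirements determine the parameters. First, pulls must not reveal the sign. The shock ensures this if the gap $s\delta$ is of order $1/\sqrt T$. Second, the total surplus, of order $ks$, must not offset the cost $Ts\delta$ of a wrong guess. This requires $k\lesssim T\delta$. Third, queries must not reveal the sign. If $j$ is a vertex, the winning probabilities move by $\mathcal O(\delta)$, which takes about $\delta^{-2}$ queries to detect. If $j$ has depth $h\ge2$, it can win only when an $h$-dimensional projection of $Z$ has length $\mathcal O(\delta)$, which takes about $\delta^{-h}$ queries to observe. So we need $k\lesssim\min\{T\delta,\delta^{-m}\}$, and the best choice is $\delta\approx T^{-1/(m+1)}$. Appendix~\ref{app:lower} turns this outline into a proof.

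\begin{theorem}\label{thm:lower}
For every shape $\xi$ there is $c>0$ with the following property. For all $T\ge1$, all $k\le cT^{m/(m+1)}$ and every randomized algorithm $\mathfrak A$, some normalized log-concave instance of shape $\xi$ satisfies
\[
R_{T,k}(\mathfrak A)\ge c\sqrt T.
\]
The instance can be taken Gaussian if $\xi$ is Gaussian, and with rewards in $[0,1]$ if $\xi$ is bounded.
\end{theorem}

For Gaussian or bounded rewards and fixed $n$, regret $\mathcal O(\sqrt T)$ is attainable with no queries at all \citep[Chapter~9]{LS}. Below the threshold, queries can therefore improve the worst-case regret by a constant factor at most.

\section{Best-Action Queries Above the Threshold}\label{sec:upper}

We now prove that the range of budgets in Theorem~\ref{thm:lower} is the largest possible. The argument has three parts.
\begin{itemize}
\item Section~\ref{sec:surplus} bounds the surplus from below in terms of the winning probabilities.
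\item Section~\ref{sec:alg} describes the algorithm and the stability of the inversion it performs.
\item Section~\ref{sec:final} derives the regret bound.
\end{itemize}

\subsection{The Surplus of a Query and Its Relation to Winning Probabilities}\label{sec:surplus}

Let $W$ be the winner of the first round and $p_a:=\Pp(W=a)$. Let $D_a:=X_{1,a}-X_{1,\star}$, and let $\sigma_a$ be its standard deviation. Under log-concavity, an arm that wins often must win by a substantial amount. This is the property that the instance of \citet{BCMS} lacks.

\begin{lemma}\label{lem:surplus}
If every $D_a$ is log-concave, then $g\ge\frac12\sum_ap_a^2\max\{\sigma_a,\Delta_a/3\}$.
\end{lemma}
\begin{proof}
We have $g=\sum_a\E[D_a;W=a]$, and $D_a\ge0$ on $\{W=a\}$. If $\sigma_a=0$, then $p_a\Delta_a=0$ and arm $a$ contributes nothing to the claimed bound. Otherwise $D_a$ has mean $-\Delta_a$ and a log-concave density $f_a$. Fix $x\ge0$. By Fact~\ref{fact}(iii) and log-concavity, $f_a\ge f_a(x)/e$ on $[-\Delta_a,x]$, so $\Delta_af_a(x)\le e$. Also $\sigma_af_a(x)\le1$. Thus $f_a\le1/L$ on $[0,\infty)$ for $L:=\max\{\sigma_a,\Delta_a/3\}$, and
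\[
\E[D_a;W=a]=\int_0^\infty\Pp(W=a,\,D_a>t)\,dt\ge\int_0^{Lp_a}\Bigl(p_a-\frac tL\Bigr)dt=\frac{Lp_a^2}{2}.\qedhere
\]
\end{proof}

\subsection{An Algorithm That Inverts Winning Frequencies}\label{sec:alg}

The most frequent winner need not have the largest mean. Algorithm~\ref{alg:main} therefore finds means that reproduce the observed frequencies, and commits to the largest. It never reads a reward, and it knows neither $s$ nor the law of $B$.

\begin{algorithm}[htp]
\caption{Invert and Commit}\label{alg:main}
\begin{algorithmic}[1]
\Require Budget $k$, shape $\xi$
\State Query in rounds $1,\dots,k$. Let $\hat p_a$ be the fraction won by arm $a$, and $S:=\{a:\hat p_a>0\}$
\State Let $\hat\nu\in\R^S$ minimize the convex function $\nu\mapsto\E[\max_{a\in S}(\nu_a+\xi_a)]-\sum_{a\in S}\hat p_a\nu_a$
\State Pull an arm $\hj\in\arg\max_{a\in S}\hat\nu_a$ in all remaining rounds
\end{algorithmic}
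\end{algorithm}

For the analysis we take $s=1$, since rescaling preserves the winners and multiplies the gaps and the surplus by the same factor. Then $\sigma_a=|v_a-v_\star|$. We fix a \emph{reference arm} $r$ with $p_r\ge1/n$ and translate the means so that $\mu_r=0$.

For $\nu\in[-\infty,\infty)^n$ with at least one finite coordinate, define
\[
\phi_\nu(z):=\max_a\bigl(\nu_a+\ip{v_a}{z}\bigr).
\]
The maximizer $W_\nu(z)$ is unique outside finitely many hyperplanes. Let $p(\nu)$ be the law of $W_\nu(Z)$, so that $p=p(\mu)$. The next lemma describes the inverse of this map. Parts (a) and (b) are classical, and we prove all parts in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:inverse}
Let $q,x,y$ be probability vectors that give positive mass to $r$.
\begin{enumerate}
\item[(a)] There is a unique vector $\Psi(q)$ such that $p(\Psi(q))=q$, $\Psi_r(q)=0$, and $\Psi_a(q)=-\infty$ exactly when $q_a=0$. The vector $\hat\nu$ exists and, extended by $-\infty$, satisfies $p(\hat\nu)=\hat p$.
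\item[(b)] If $\nu_r=0$ and $p_a(\nu)\ge q_a$ for all $a\ne r$, then $\nu\ge\Psi(q)$ coordinatewise.
\item[(c)] If $t\in(0,1)$ and $q_a=x_a^{1-t}y_a^t$ for all $a\ne r$, then $\Psi(q)\le(1-t)\Psi(x)+t\Psi(y)$ coordinatewise.
\item[(d)] We have $\Psi_a(p)=\mu_a$ whenever $p_a>0$, and $\max_a\Psi_a(p)=\mu_\star$.
\end{enumerate}
\end{lemma}

The individual coordinates of $\Psi$ are unstable near the boundary of the simplex. We only need to control the largest one,
\[
U(q):=\max_a\Psi_a(q).
\]
By (b) and (c), $U$ is nondecreasing and convex as a function of $(\log q_a)_{a\ne r}$.

In the rest of this section and in Appendix~\ref{app:upper}, $C$ denotes constants that depend only on the shape. \emph{All statements also hold with $m$ replaced by $\max\{2,n-2\}$, and then the constants depend only on $n$.} The geometry enters through the following estimate, proved in Appendix~\ref{app:upper}.

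\begin{lemma}\label{lem:tv}
There is $\epsilon_0\in(0,1/(8n^2)]$, depending only on $n$, such that any two probability vectors $x,y$ within $\ell_1$-distance $\epsilon_0$ of $p$ satisfy
\[
|U(x)-U(y)|\le Cg\,\|x-y\|_1^{1/m}.
\]
\end{lemma}

Since $\|\hat p-p\|_1$ is typically of order $k^{-1/2}$, this alone gives an error of $k^{-1/(2m)}$, which is too large. However, only large probabilities fluctuate that much, and for them convexity gives a linear response. This doubles the exponent.

\begin{lemma}\label{lem:hellinger}
Let $\epsilon\le\epsilon_1:=\epsilon_0/(12n)$. Suppose that $q_a\ge0$ and $|\sqrt{q_a}-\sqrt{p_a}|\le\epsilon$ for all $a\ne r$, and set $q_r:=1-\sum_{a\ne r}q_a$. Then $q_r>0$ and
\[
|U(q)-U(p)|\le Cg\,\epsilon^{2/m}.
\]
\end{lemma}
\begin{proof}
Move from $p$ to $q$ by changing one coordinate $a\ne r$ at a time, with coordinate $r$ absorbing the difference. Since $|q_a-p_a|\le3\epsilon$, every vector on the way is within $6n\epsilon\le\epsilon_0/2$ of $p$, and so has a positive $r$-th coordinate. It suffices to treat two consecutive vectors $x,y$, labeled so that $x_a<y_a$. Then $U(y)\ge U(x)$ and $\sqrt{y_a}-\sqrt{x_a}\le\epsilon$. Let $\gamma:=\epsilon_0/4$.

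If $y_a\ge(1+\gamma)x_a$, then $\sqrt{y_a}\,(1-(1+\gamma)^{-1/2})\le\epsilon$. Hence $\|x-y\|_1\le2y_a\le C\epsilon^2$, and Lemma~\ref{lem:tv} gives the claim.

Otherwise $x_a>0$. Let $x'$ be obtained from $x$ by moving mass $\gamma x_a$ from $r$ to $a$. It is within $\epsilon_0$ of $p$. We have $y_b=x_b^{1-t}(x'_b)^t$ for all $b\ne r$, where
\[
t:=\frac{\log(y_a/x_a)}{\log(1+\gamma)}\in(0,1),\qquad t\le\frac{2\epsilon}{\sqrt{x_a}\,\log(1+\gamma)}.
\]
Since $m\ge2$, we have $t\le t^{2/m}$. Lemmas~\ref{lem:inverse}(c) and~\ref{lem:tv} now give
\[
U(y)-U(x)\le t\bigl(U(x')-U(x)\bigr)\le Cg\,t\,x_a^{1/m}\le Cg\,(t^2x_a)^{1/m}\le Cg\,\epsilon^{2/m}.\qedhere
\]
\end{proof}

\subsection{The Final Regret Bound}\label{sec:final}

We measure the sampling error by $\chi:=\bigl(\sum_{a:p_a>0}(\hat p_a-p_a)^2/p_a\bigr)^{1/2}$, which satisfies $\E\chi^2\le n/k$. Because we aim at nonpositive regret, even atypical samples must be paid for by the surplus. Appendix~\ref{app:upper} shows that they are.

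\begin{lemma}\label{lem:atypical}
There is $k_0$, depending only on $n$, such that $\E[\Delta_{\hj};\chi>\epsilon_1]\le Cg/\sqrt k$ for all $k\ge k_0$.
\end{lemma}

\begin{theorem}\label{thm:upper}
For every shape $\xi$ there is $C>0$ such that, if $CT^{m/(m+1)}\le k\le T$, then Algorithm~\ref{alg:main} satisfies
\[
R_{T,k}(\mathfrak A)\le-kg/2\le0
\]
on every instance of shape $\xi$. With $\max\{2,n-2\}$ in place of $m$, the constant $C$ depends only on $n$.
\end{theorem}
\begin{proof}
Consider the event $\chi\le\epsilon_1$. For $a\ne r$, let $q_a:=\hat p_a^2/p_a$ if $p_a>0$, and $q_a:=0$ otherwise. Almost surely $\hat p_a=0$ whenever $p_a=0$, so for all $a\ne r$,
\[
\hat p_a=\sqrt{p_aq_a},\qquad|\sqrt{\hat p_a}-\sqrt{p_a}|\le|\sqrt{q_a}-\sqrt{p_a}|\le\chi.
\]
Thus Lemma~\ref{lem:hellinger} applies to both $\hat p$ and $q$ with $\epsilon=\chi$. In particular $\hat p_r>0$, so $\hat\nu$ is a translate of $\Psi(\hat p)$, and $\hj$ maximizes $\Psi(\hat p)$. Arm $\hj$ has won a round, so $p_{\hj}>0$. By Lemma~\ref{lem:inverse}(c) and (d),
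\[
2U(\hat p)=2\Psi_{\hj}(\hat p)\le\Psi_{\hj}(p)+\Psi_{\hj}(q)\le\mu_{\hj}+U(q).
\]
As $\mu_\star=U(p)$, it follows that
\[
\Delta_{\hj}\le U(p)+U(q)-2U(\hat p)\le Cg\,\chi^{2/m}.
\]
Jensen's inequality gives $\E\chi^{2/m}\le(n/k)^{1/m}$. Adding Lemma~\ref{lem:atypical}, we obtain $\E\Delta_{\hj}\le C_1g\,k^{-1/m}$ for some constant $C_1$ and all $k\ge k_0$. By \eqref{eq:regret},
\[
R_{T,k}(\mathfrak A)\le\bigl(C_1Tk^{-1/m}-k\bigr)g,
\]
which is at most $-kg/2$ once $k\ge\max\{k_0,(2C_1T)^{m/(m+1)}\}$.
\end{proof}

We say that a class of instances has \emph{critical budget} $T^\alpha$ if its minimax regret is $\Omega(\sqrt T)$ for $k\le cT^\alpha$ and nonpositive for $k\ge CT^\alpha$, for some $c,C>0$.

\begin{corollary}\label{cor}
The normalized instances of a known shape have critical budget $T^{m/(m+1)}$. In the worst case over known shapes with $n$ arms, the critical budget is $T^{1-1/\max\{3,n-1\}}$, and this remains true for Gaussian rewards only, or for rewards in $[0,1]$ only. For two Gaussian arms it is $T^{2/3}$, even if the covariance is unknown.
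\end{corollary}
\begin{proof}
The first claim combines Theorems~\ref{thm:lower} and~\ref{thm:upper}. In the second, the upper bound is the uniform version of Theorem~\ref{thm:upper}. For the lower bound with $n\ge3$, let $\xi_1,\dots,\xi_{n-1}$ be i.i.d.\ centered Gaussian or uniform variables, and let $\xi_n$ be their average. Then $v_n$ is the centroid of an $(n-2)$-dimensional simplex, so $h=n-2$. For $n=2$, any Gaussian or bounded shape will do.

Two Gaussian arms either differ by a constant or have shape $(Z,0)$ with $Z$ standard normal. In the first case the winner is always optimal, so the regret is zero. In the second, the first claim applies.
\end{proof}

Positive depth requires a singular covariance, but the worst-case statement does not. It also holds over nonsingular Gaussian instances, as shown at the end of Appendix~\ref{app:lower}.

\section{Best-Action Queries With an Unknown Shape}\label{sec:unknown}

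\subsection{A Rule That Needs No Model}

Without the shape, winning frequencies cannot be inverted. Still, Lemma~\ref{lem:surplus} suggests a rule: commit to each arm with probability roughly proportional to $p_a^2$.

\begin{theorem}\label{thm:unknown-upper}
If $T-k\le k/(12n)$, a single algorithm has $R_{T,k}(\mathfrak A)\le0$ on all log-concave instances.
\end{theorem}
\begin{proof}
The case $k=T$ is trivial, so assume $T-k\ge1$, which gives $k\ge12n$. Query in the first $k$ rounds, and let $N_a$ count the wins of arm $a$. Then commit to an arm $\hj$ drawn with probability proportional to $N_a(N_a-1)$. By Cauchy--Schwarz, $\sum_aN_a(N_a-1)\ge k^2/n-k\ge k^2/(2n)$. Since $\E[N_a(N_a-1)]\le k^2p_a^2$, we get $\Pp(\hj=a)\le2np_a^2$. Lemma~\ref{lem:surplus} yields $\E\Delta_{\hj}\le12ng$, and \eqref{eq:regret} concludes the proof.
\end{proof}

\subsection{A Matching Lower Bound}

A linear budget cannot be avoided. Let $G$ be standard normal and choose $\tau$ with $\Pp(|G|\le\tau)=1/3$. The vectors
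\[
Y^+=(\tau,\,G,\,-G),\qquad Y^-=(G,\,\tau,\,-G)
\]
have different optimal arms, yet the winner is uniform in both. Once they are scaled by $1/\sqrt T$ and a common shock is added, neither pulls nor queries can tell them apart. With more arms, we can also make the surplus smaller than the gap by a factor of order $n$, by placing half of the arms near the median of the maximum of the other half. The details are in Appendix~\ref{app:unknown}.

\begin{theorem}\label{thm:unknown-lower}
There is an absolute constant $c>0$ such that the following holds for every randomized algorithm $\mathfrak A$.
\begin{enumerate}
\item[(a)] If $n\ge3$ and $k\le T/100$, some normalized Gaussian instance has $R_{T,k}(\mathfrak A)\ge c\sqrt T$.
\item[(b)] If $n\ge2$ and $T-k\ge5000\,k/n$, some log-concave instance with rewards in $[0,1]$ has $R_{T,k}(\mathfrak A)\ge c\sqrt{T-k}$.
\end{enumerate}
\end{theorem}

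By Corollary~\ref{cor}, part (a) is false for two arms. By Theorem~\ref{thm:unknown-upper}, the range in part (b) is optimal up to the absolute constant.

\begin{thebibliography}{99}\small

\bibitem[Alovisetti et~al.(2026)]{AMM}
D.~Alovisetti, M.~Mussi, and A.~M. Metelli. Learning a ranking from human feedback in log-concave random utility models. arXiv:2610.07973, 2026.

\bibitem[Bacchiocchi et~al.(2026)]{BCMS}
F.~Bacchiocchi, M.~Castiglioni, A.~Marchesi, and F.~E. Stradi. Multi-armed bandits with best-action queries. arXiv:2605.08287, 2026.

\bibitem[Bansil and Kitagawa(2020)]{BK}
M.~Bansil and J.~Kitagawa. Quantitative stability in the geometry of semi-discrete optimal transport. arXiv:2002.02022, 2020.

\bibitem[Berry et~al.(2013)]{BGH}
S.~Berry, A.~Gandhi, and P.~Haile. Connected substitutes and invertibility of demand. \emph{Econometrica}, 81, 2013.

\bibitem[Bhaskara et~al.(2023)]{Bhaskara}
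A.~Bhaskara, S.~Gollapudi, S.~Im, K.~Kollias, and K.~Munagala. Online learning and bandits with queried hints. In \emph{ITCS}, 2023.

\bibitem[Brazitikos et~al.(2014)]{BGVV}
S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H. Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. American Mathematical Society, 2014.

\bibitem[Caplin and Nalebuff(1991)]{CN}
A.~Caplin and B.~Nalebuff. Aggregation and imperfect competition: On the existence of equilibrium. \emph{Econometrica}, 59, 1991.

\bibitem[Di~Gregorio et~al.(2026)]{DGLR}
S.~Di~Gregorio, A.~Gupta, S.~Leonardi, and M.~Russo. Online convex optimization with sublinear noisy probes. arXiv:2606.14640, 2026.

\bibitem[Fradelizi(1997)]{Fradelizi}
M.~Fradelizi. Sections of convex bodies through their centroid. \emph{Archiv der Mathematik}, 69, 1997.

\bibitem[Galichon and Salani\'e(2022)]{GS}
A.~Galichon and B.~Salani\'e. Cupid's invisible hand: Social surplus and identification in matching models. \emph{Review of Economic Studies}, 89, 2022.

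\bibitem[Gerchinovitz and Lattimore(2016)]{GL}
S.~Gerchinovitz and T.~Lattimore. Refined lower bounds for adversarial bandits. In \emph{NeurIPS}, 2016.

\bibitem[Guan(2026)]{Guan}
Y.~Guan. Bandits with probing: Optimal coverage and the role of feedback. arXiv:2609.15248, 2026.

\bibitem[Hotz and Miller(1993)]{HM}
V.~J. Hotz and R.~A. Miller. Conditional choice probabilities and the estimation of dynamic models. \emph{Review of Economic Studies}, 60, 1993.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Lov\'asz and Vempala(2007)]{LV}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34, 1973.

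\bibitem[Ruan(2026)]{Ruan}
Y.~Ruan. Sharp potential and Brenier map $W_2$-stability for log-concave sources. arXiv:2610.39272, 2026.

\bibitem[Russo et~al.(2024)]{Russo}
M.~Russo, A.~Celli, R.~Colini-Baldeschi, F.~Fusco, D.~Haimovich, D.~Karamshuk, S.~Leonardi, and N.~Tax. Online learning with sublinear best-action queries. In \emph{NeurIPS}, 2024.

\bibitem[Saha and Gopalan(2020)]{SG}
A.~Saha and A.~Gopalan. Best-item learning in random utility models with subset choices. In \emph{AISTATS}, 2020.

\end{thebibliography}

\appendix

\section{Omitted Proofs of Section~\ref{sec:lower}}\label{app:lower}

We use the squared Hellinger distance $H^2(P,P'):=1-\int\sqrt{dP\,dP'}$, and apply it to random variables through their laws. Recall that $H$ is a metric, that $H^2$ is jointly convex and at most the total variation distance, and that $P(A)+P'(A^c)\ge\frac12(1-H^2(P,P'))^2$ for every event $A$. The next lemma is Le Cam's two-point method, adapted to queries.

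\begin{lemma}\label{lem:twopoint}
Let $M:=T-k\ge1$. Consider two instances, both with surplus at most $\bar g$, such that every arm has gap at least $\Delta$ in one of them. Suppose that the squared Hellinger distance between their feedback laws is at most $\alpha_0$ for any pull and at most $\alpha_1$ for a query. If $M\alpha_0\le1/4$ and $k\alpha_1\le1/4$, then every algorithm has regret at least $M\Delta/32-k\bar g$ on one of the instances.
\end{lemma}
\begin{proof}
Fix the random seed of the algorithm, and stop the transcript at the $M$-th pull. This pull occurs by round $T$, after at most $k$ queries. Let $P^\pm$ be the laws of the stopped transcript. Conditioning on the first observation and inducting on the remaining numbers of pulls and queries gives
\[
1-H^2(P^+,P^-)\ge(1-\alpha_0)^M(1-\alpha_1)^k\ge1/2.
\]
Let $A$ be the event that at least half of the $M$ pulls go to arms with gap at least $\Delta$ in the first instance. On $A^c$, at least half go to arms with gap at least $\Delta$ in the second. By \eqref{eq:regret}, the two regrets sum to at least
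\[
\frac{M\Delta}{2}\bigl(P^+(A)+P^-(A^c)\bigr)-2k\bar g\ge\frac{M\Delta}{16}-2k\bar g.
\]
Averaging over the seed proves the claim.
\end{proof}

In all constructions, the shock $B$ is independent of everything else. It is either $\mathcal N(0,1/2)$ or has density $4\cos^2(2\pi x)$ on $[-1/4,1/4]$. Both densities are log-concave, and their square roots are absolutely continuous with derivative of squared $L^2$ norm at most $4\pi^2$. Hence $H^2(B+u,B+u')\le2\pi^2(u-u')^2$ for all reals $u,u'$. By joint convexity, for any label $I$ and real variables $V,V'$ jointly independent of $B$,
\begin{equation}\label{eq:shock}
H^2\bigl((I,B+sV),(I,B+sV')\bigr)\le20s^2\,\E(V-V')^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants in this proof depend on the shape. Take the instances \eqref{eq:hard}, where $j$ is an arm of depth $h$ if $h\ge2$, and a vertex otherwise. Set
\[
\delta:=c_0T^{-1/(m+1)},\qquad s:=\frac{c_1}{\delta\sqrt T}\le\frac{c_1}{c_0}.
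\]
We choose $c_0\le1/2$, then $c_1$, and then $c\le1/2$ sufficiently small. The instances are log-concave by Fact~\ref{fact}(i), and normalized for small $c_1$. If $\xi$ is Gaussian, we use the Gaussian shock. If $\xi$ is bounded, we use the bounded shock, and the rewards lie in $[0,1]$ for small $c_1$.

In $X^+$, every arm other than $j$ has gap at least $s\delta$. In $X^-$, arm $j$ has gap $s\delta$, because some vertex differs from $j$. Both surpluses are at most $s\Gamma$, where $\Gamma:=\E\max_a\xi_a$. By \eqref{eq:shock}, we may take $\alpha_0=80s^2\delta^2=80c_1^2/T$, so that $M\alpha_0\le1/4$ for small $c_1$.

We claim that we may take $\alpha_1=C\delta^m$. Couple the instances through the same $B$ and $Z$, and let $W^\pm$ and $V^\pm$ be the winner and the maximum of $Y^\pm$. Up to a constant shift, the feedback of a query is $F^\pm:=(W^\pm,B+sV^\pm)$. Arms with $\theta_a=-1$ never win, because $\max_a\xi_a$ is attained at a vertex and $\delta<1$.

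\paragraph{Case 1: $h\ge2$.}
Here $m=h$, and $F^+=F^-$ unless $W^+=j$. Let $\mathcal F$ be the face that has $v_j$ in its relative interior, and let $\Pi$ be the orthogonal projection onto the $h$-dimensional span of $\mathcal F-v_j$. Within this span, $\mathcal F-v_j$ contains a ball of some radius $\varrho>0$ around the origin. The vertices of $\mathcal F$ are arms with $\theta_a=0$, so $W^+=j$ implies
\begin{equation}\label{eq:hidden}
\varrho\,|\Pi Z|\le\max_{v\in\mathcal F}\ip{v-v_j}{Z}\le\delta.
\end{equation}
The vector $\Pi Z$ is isotropic and log-concave in dimension $h$, so its density is bounded. Hence $H^2(F^+,F^-)\le\Pp(W^+=j)\le C\delta^h$.

\paragraph{Case 2: $h\le1$.}
Here $m=2$ and only vertices win. Let $\mathcal E$ be the event that $|\xi_a-\xi_j|\le\delta$ for some $a\ne j$. Outside $\mathcal E$, we have $W^+=W^-=\arg\max_a\xi_a$. Since $\mathcal E$ is a union of slabs of width $\mathcal O(\delta)$ and $f$ decays exponentially,
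\begin{equation}\label{eq:slab}
\E[1+|Z|^2;\mathcal E]\le C\delta.
\end{equation}
Each vertex maximizes $\ip{v_a}{z}$ on a nonempty open cone, which has positive probability by Fact~\ref{fact}(ii). So for small $c_0$, the probability $\Pp(W^+=W^-=a)$ is bounded below by a positive constant for every vertex $a$. As the laws of $W^+$ and $W^-$ differ by at most $C\delta$ in each coordinate, $H^2(W^+,W^-)\le C\delta^2$.

It remains to account for the observed reward. For each vertex $a$, let $\tilde V_a$ be an independent variable with the law of $V^-$ conditioned on $W^+=W^-=a$. Its second moment is at most $C$. Put $\tilde F^\pm:=(W^\pm,B+s\tilde V_{W^\pm})$. Given the first coordinate, the second has the same law under both signs, so
\[
H^2(\tilde F^+,\tilde F^-)=H^2(W^+,W^-)\le C\delta^2.
\]
Next, let $\bar V^\pm$ equal $V^-$ when $W^+=W^-$, and $\tilde V_{W^\pm}$ otherwise. Then $(W^\pm,B+s\bar V^\pm)$ has the same law as $\tilde F^\pm$. From $|V^+-V^-|\le2\delta$, $|V^\pm|\le C(1+|Z|)$ and \eqref{eq:slab}, we get $\E(V^\pm-\bar V^\pm)^2\le C\delta$. By \eqref{eq:shock}, $H^2(F^\pm,\tilde F^\pm)\le Cs^2\delta$. Finally, $s^2=(c_1^2/c_0^3)\,\delta\le\delta$ for small $c_1$. The triangle inequality for $H$ gives $H^2(F^+,F^-)\le C\delta^2$.

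\medskip
This proves the claim. If $k\le cT^{m/(m+1)}$, then $k\alpha_1\le Cc\le1/4$ and $M\ge T/2$. For small $c$, Lemma~\ref{lem:twopoint} gives regret at least
\[
s\Bigl(\frac{T\delta}{64}-k\Gamma\Bigr)\ge sT\delta\Bigl(\frac1{64}-\frac{c\,\Gamma}{c_0}\Bigr)\ge\frac{c_1\sqrt T}{128}\ge c\sqrt T.\qedhere
\]
\end{proof}

\paragraph{Nonsingular covariances}
For $n\le4$, the worst-case exponent $2/3$ is already attained by independent Gaussian noises. For $n\ge5$, take the Gaussian example of Corollary~\ref{cor} and add $\delta G$ to the noise of arm $j=n$, where $G$ is an independent standard normal. The covariance of $X^\pm$ becomes nonsingular. The right-hand side of \eqref{eq:hidden} becomes $\delta(1+G)$, so $\Pp(W^+=j)\le C\delta^h\,\E(1+|G|)^h$, and $\Gamma$ grows by at most $1$. The rest of the proof is unchanged.

\section{Omitted Proofs of Section~\ref{sec:upper}}\label{app:upper}

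\subsection{The Inverse Map}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
\emph{Existence in (a).} Let $q$ be any probability vector, with support $S$. On $\R^S$, the function $\nu\mapsto\E\max_{a\in S}(\nu_a+\xi_a)-\sum_{a\in S}q_a\nu_a$ is convex and invariant under adding a constant to all coordinates. It is differentiable with gradient $p(\nu)-q$, since ties have probability zero. Because $\xi$ is centered, it is at least $(\min_Sq_a)(\max_S\nu_a-\min_S\nu_a)$. So it has a minimizer, and every minimizer satisfies $p(\nu)=q$. If $q_r>0$, we translate one to have $\nu_r=0$.

\emph{Part (b).} Let $\nu'$ be any vector with the three properties in (a), and suppose that $S':=\{a:\nu'_a>\nu_a\}$ is nonempty. Then $r\notin S'$, and each $a\in S'$ has $p_a(\nu)\ge q_a>0$. Hence $\eta:=\min_{a\in S'}(\nu'_a-\nu_a)$ is finite and positive.

If $W_\nu\in S'$, then $W_{\nu'}\in S'$. On the other hand, $\Pp(W_\nu\in S')\ge\sum_{a\in S'}q_a=\Pp(W_{\nu'}\in S')$. So these two events agree almost surely, and their probability lies in $(0,1)$. The continuous function $\phi_{\nu'}-\phi_\nu$ is at least $\eta$ when $W_\nu\in S'$, and at most $0$ when $W_{\nu'}\notin S'$. It therefore lies in $(0,\eta)$ with probability zero. But the interior of $\{f>0\}$ is convex and contains points of both kinds, so it contains a nonempty open set on which the function lies in $(0,\eta)$. This is a contradiction. Applying (b) in both directions gives the uniqueness in (a).

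\emph{Part (c).} Let $\nu:=(1-t)\Psi(x)+t\Psi(y)$, and fix $a\ne r$ with $q_a>0$. If arm $a$ attains $\phi_{\Psi(x)}$ at $z$ and $\phi_{\Psi(y)}$ at $z'$, then it attains $\phi_\nu$ at $(1-t)z+tz'$. The sets of such $z$ and $z'$ are convex, so Fact~\ref{fact}(i) gives $p_a(\nu)\ge x_a^{1-t}y_a^t=q_a$. Now apply (b).

\emph{Part (d).} Replacing $\mu_a$ by $-\infty$ for all $a$ with $p_a=0$ almost surely leaves the winner unchanged. The resulting vector is thus $\Psi(p)$, and $\phi_{\Psi(p)}(Z)=\phi_\mu(Z)$ almost surely. Both functions are continuous and $f>0$ near the origin, so they agree at the origin. This says that $\max_a\Psi_a(p)=\mu_\star$.
\end{proof}

\subsection{Stability}

We need three auxiliary lemmas. The first isolates a region where the density is bounded below.

\begin{lemma}\label{lem:bulk}
There are $\rho,\beta>0$, depending only on $n$, and a convex set $\Omega$ with $\Ball(\rho)\subseteq\Omega\subseteq\Ball(5n)$, such that $\Pp(Z\notin\Omega)\le1/(8n)$ and $f\ge\beta$ on $\Omega+\Ball(\rho)$.
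\end{lemma}
\begin{proof}
Choose $\beta$ so small that $\beta\vol\Ball(5n)\le1/(24n)$ and that the convex set $K:=\{f\ge\beta\}\cap\Ball(5n)$ contains $\Ball(1/9)$. By Markov's inequality, $\Pp(Z\notin K)\le d/(25n^2)+1/(24n)\le1/(12n)$. For $\rho\le1/18$, the set $\Omega:=(1-9\rho)K$ contains $\Ball(\rho)$, and $\Omega+\Ball(\rho)\subseteq K$ by convexity. Finally, $\Pp(Z\in K\setminus\Omega)\le9\rho d\,C_d\vol\Ball(5n)\le1/(24n)$ for small $\rho$.
\end{proof}

The second says that an arm that wins somewhere in $\Omega$ cannot be much noisier, relative to $\star$, than all the frequent winners.

\begin{lemma}\label{lem:cone}
There is $\kappa\in(0,1/n]$, depending only on $n$, such that the following holds for every $\nu$. If arm $j$ attains $\phi_\nu(z)$ at some $z\in\Omega$, then some arm $a$ has $\sigma_a\ge\sigma_j/2$ and $p_a(\nu)\ge\kappa$.
\end{lemma}
\begin{proof}
If $\sigma_j=0$, take the most likely winner. Otherwise, consider the nonzero $w\in\Ball(\rho)$ with $\ip{v_j-v_\star}{w}\ge\sigma_j|w|/2$. They fill a fraction of $\Ball(\rho)$ that depends only on $d$. For such $w$ and any arm $b$ with $\sigma_b<\sigma_j/2$, we have $\ip{v_j-v_b}{w}>0$, so $j$ strictly beats $b$ at $z+w$. Since $f(z+w)\ge\beta$, the arms with $\sigma_a\ge\sigma_j/2$ have a total winning probability that is bounded below in terms of $n$ alone. One of them has at least a $1/n$ share of it.
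\end{proof}

The third is a version of Theorem~1.3 of \citet{BK}. We include a short proof.

\begin{lemma}\label{lem:moved}
For all $\nu,\nu'$, we have $\Pp(W_\nu(Z)\ne W_{\nu'}(Z))\le n\|p(\nu)-p(\nu')\|_1$.
\end{lemma}
\begin{proof}
Discard the arms with $\nu_a=\nu'_a=-\infty$, and let $u_a:=\nu'_a-\nu_a\in[-\infty,\infty]$. Outside ties, $W_\nu=a\ne b=W_{\nu'}$ implies $u_b>u_a$. So for $S_b:=\{a:u_a\ge u_b\}$, the event $W_\nu\in S_b$ implies $W_{\nu'}\in S_b$. Therefore
\[
\Pp(W_\nu\ne W_{\nu'}=b)\le\Pp(W_{\nu'}\in S_b)-\Pp(W_\nu\in S_b)\le\|p(\nu)-p(\nu')\|_1.
\]
Summing over $b$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
Set $\epsilon_0:=\min\{\kappa/2,1/(8n^2)\}$. Let $\nu:=\Psi(x)$, $\nu':=\Psi(y)$ and $\psi:=\phi_{\nu'}-\phi_\nu$. By symmetry, we may assume $\delta:=U(y)-U(x)>0$.

\paragraph{Step 1: $\psi$ is $Cg$-Lipschitz on $\Omega$.}
Suppose that arm $b$ attains $\phi_\nu$ somewhere in $\Omega$. Lemma~\ref{lem:cone} gives an arm $a$ with $\sigma_a\ge\sigma_b/2$ and $x_a\ge\kappa$, hence $p_a\ge\kappa/2$. By Lemma~\ref{lem:surplus},
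\[
\sigma_b\le2\sigma_a\le4g/p_a^2\le16g/\kappa^2.
\]
So on $\Omega$, the function $\phi_\nu-\ip{v_\star}{\cdot}$ is a maximum of affine functions with slopes of norm at most $16g/\kappa^2$. The same holds for $\nu'$. Thus $\psi$ is $L$-Lipschitz on $\Omega$ with $L:=32g/\kappa^2$.

\paragraph{Step 2: $\psi$ is at least $\delta$ on a cone and vanishes on a large set.}
Let $j$ maximize $\nu'$. The normal cone
\[
\mathcal C_j:=\{w:\ip{v_j}{w}\ge\ip{v_a}{w}\text{ for all }a\}
\]
has dimension $d-h_j$. For $w\in\mathcal C_j$, we have $\phi_{\nu'}(w)=U(y)+\ip{v_j}{w}$ and $\phi_\nu(w)\le U(x)+\ip{v_j}{w}$, so $\psi(w)\ge\delta$.

Next, $\psi=0$ on $A_0:=\{z\in\Omega:W_\nu(z)=W_{\nu'}(z)=r\}$. By Lemmas~\ref{lem:bulk} and~\ref{lem:moved},
\[
\Pp(Z\in A_0)\ge\Bigl(\frac1n-\epsilon_0\Bigr)-2n\epsilon_0-\frac1{8n}\ge\frac1{2n}.
\]
Hence $\vol A_0\ge1/(2nC_d)$. Since $0\in\mathcal C_j\cap\Omega$, the function $\psi$ is not constant on $\Omega$, and so $L>0$.

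\paragraph{Step 3: a layer between the two sets has small volume.}
Wherever $W_\nu=W_{\nu'}=a$, the value of $\psi$ is $\nu'_a-\nu_a$. At most $n-1$ of these numbers lie in $(0,\delta)$, so some open interval $J\subseteq(0,\delta)$ of length $\delta/n$ avoids them all. The two winners thus differ almost everywhere on $A_1:=\{z\in\Omega:\psi(z)\in J\}$. By Lemmas~\ref{lem:bulk} and~\ref{lem:moved},
\begin{equation}\label{eq:layer}
\vol A_1\le n\|x-y\|_1/\beta.
\end{equation}

\paragraph{Step 4: many segments cross the layer.}
Fix a convex cone $\mathcal C\subseteq\mathcal C_j$ of dimension $d'\ge d-m$. Let $w$ be uniform on $\mathcal C\cap\Ball(\rho)$ with respect to $d'$-dimensional volume, with $w=0$ if $d'=0$. Let $z$ be independent and uniform on $A_0$. For $\lambda\in(0,1]$, put $z_\lambda:=(1-\lambda)w+\lambda z\in\Omega$.

We claim that $z_\lambda$ has density at most $C\lambda^{-m}$. For $\lambda\ge1/2$, conditioning on $w$ bounds the density by $2^d/\vol A_0$. For $\lambda<1/2$, split $z_\lambda$ along the span of $\mathcal C$ and its orthogonal complement. The orthogonal component is $\lambda$ times a projection of $z$. This projection has bounded density, because $A_0\subseteq\Ball(5n)$ and $\vol A_0$ is bounded below. So the orthogonal component has density at most $C\lambda^{-(d-d')}$. Given $z$, the other component has density at most $2^{d'}/\vol_{d'}(\mathcal C\cap\Ball(\rho))$. Multiplying the two bounds proves the claim.

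The function $\lambda\mapsto\psi(z_\lambda)$ is $10nL$-Lipschitz, and it goes from at least $\delta$ down to $0$. It therefore lies in $J$ for a set of $\lambda$ of measure at least $\eta:=\delta/(10n^2L)$. At least $\eta/2$ of this measure lies in $[\eta/2,1]$. Taking expectations and using $m\ge2$,
\[
\frac\eta2\le\int_{\eta/2}^1\Pp(z_\lambda\in A_1)\,d\lambda\le C\vol(A_1)\int_{\eta/2}^1\lambda^{-m}\,d\lambda\le C\vol(A_1)\,\eta^{1-m}.
\]
With \eqref{eq:layer}, this gives $\eta^m\le C\|x-y\|_1$, that is, $\delta\le Cg\|x-y\|_1^{1/m}$.

\paragraph{The choice of the cone.}
The constant depends on the shape only through $\vol_{d'}(\mathcal C\cap\Ball(\rho))$. For $m=\max\{2,h\}$, we take $\mathcal C=\mathcal C_j$, which is one of finitely many cones determined by the shape. For the exponent $\max\{2,n-2\}$, we take $\mathcal C=\{0\}$ if $d\le n-2$. If $d=n-1$, then $j$ is a vertex, and we take $\mathcal C$ to be a ray in $\mathcal C_j$, for which the volume is $\rho$. With these last two choices, the constant depends only on $n$.
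\end{proof}

\subsection{Atypical Samples}

\begin{proof}[Proof of Lemma~\ref{lem:atypical}]
Let $k_0:=8/\kappa$. Fix an arm $j\ne\star$ with $\pi_j:=\Pp(\hj=j,\,\chi>\epsilon_1)>0$. It suffices to show that $\Delta_j\pi_j\le Cg/\sqrt k$.

Arm $j$ is selected only if it has won a round. By Fact~\ref{fact}(iii),
\[
\pi_j\le kp_j\le k\,\Pp(D_j\ge0)\le k\,e^{1-\Delta_j/\sigma_j}.
\]
Using $\log u\le4u^{1/4}$, we get
\[
\Delta_j\pi_j\le\sigma_j\pi_j\log(ek/\pi_j)\le4(ek)^{1/4}\,\sigma_j\pi_j^{3/4}.
\]
It remains to prove that $\sigma_j\pi_j^{3/4}\le Cg\,k^{-3/4}$. Let $\vartheta:=4g/\sigma_j$.

If $\vartheta>4^{-4/\kappa}$, then $\sigma_j\le Cg$. Markov's inequality gives $\pi_j\le n/(\epsilon_1^2k)$, which is enough.

Suppose that $\vartheta\le4^{-4/\kappa}$. When $\hj=j$, arm $j$ attains $\phi_{\hat\nu}$ at the origin. By Lemma~\ref{lem:cone}, some arm $a$ with $\sigma_a\ge\sigma_j/2$ then has $\hat p_a\ge\kappa$. By Lemma~\ref{lem:surplus}, every arm with $\sigma_a\ge\sigma_j/2$ satisfies $p_a^2\le2g/\sigma_a\le\vartheta$. A union bound over sets of rounds gives $\Pp(\hat p_a\ge\kappa)\le2^kp_a^{\kappa k}$. Hence, for $k\ge k_0$,
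\[
\pi_j\le n\,2^k\,\vartheta^{\kappa k/4}\,\vartheta^{\kappa k/4}\le n\,2^{-k}\vartheta^2.
\]
Therefore $\sigma_j\pi_j^{3/4}\le n\,2^{-3k/4}\sigma_j\vartheta=4ng\,2^{-3k/4}\le Cg\,k^{-3/4}$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:unknown}}\label{app:unknown}

\begin{proof}[Proof of Theorem~\ref{thm:unknown-lower}]
Both parts use instances $X^\pm=(1/2+B)\mathbf 1+sY^\pm$ whose winners have the same law. We couple them so that the winners agree. With $V^\pm:=\max_aY_a^\pm$, inequality \eqref{eq:shock} then lets us take $\alpha_1=20s^2\,\E(V^+-V^-)^2$ in Lemma~\ref{lem:twopoint}.

\paragraph{Part (a).}
Use the Gaussian shock and $s:=1/(26\sqrt T)$. Let the first three coordinates of $Y^+$ and $Y^-$ be $(\tau,G,-G)$ and $(G,\tau,-G)$, where $\Pp(|G|\le\tau)=1/3$, so that $\tau\in(0.4,0.5)$. For $a\ge4$, let $Y_a^\pm:=G/a$. Both instances are Gaussian and normalized, and in both the winner is uniform on $\{1,2,3\}$.

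Every arm has gap $s\tau$ in one of the instances, and both surpluses are at most $s\,\E|G|\le s$. Since $\E(V^\pm)^2\le2$ and $\E(G-\tau)^2\le2$, we may take $\alpha_0=\alpha_1=160s^2\le1/(4T)$. For $k\le T/100$, Lemma~\ref{lem:twopoint} gives regret at least
\[
sT\Bigl(\frac{0.99\cdot0.4}{32}-\frac1{100}\Bigr)\ge\frac{sT}{500}=\frac{\sqrt T}{13000}.
\]

\paragraph{Part (b).}
The hypothesis implies $M=T-k\ge1$. Use the bounded shock, and set
\[
s:=\frac1{9\sqrt M},\qquad\ell:=\lfloor n/2\rfloor,\qquad\eta:=\frac1{100\ell}.
\]
Consider $2\ell$ independent variables: $\ell$ \emph{bad} ones with density $2x$ on $[0,1]$, and $\ell$ \emph{good} ones uniform on $[\tau,\tau+\eta]$. The largest bad variable has median $\tau_0:=2^{-1/(2\ell)}$. By continuity, there is $\tau\in[\tau_0-\eta,\tau_0]$ for which the overall maximum is good with probability exactly $1/2$.

In $Y^+$, the first $\ell$ coordinates are good and the next $\ell$ are bad. In $Y^-$, the two groups are exchanged. If $n$ is odd, the last coordinate is $0$ in both. By symmetry, the winner is uniform on $[2\ell]$ in both instances.

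We have $1/(4\ell)\le1-\tau_0\le(\log2)/(2\ell)$ and $\ell\ge n/3$. Hence $Y^\pm\in[0,1]^n$, and $V^\pm$ lies in the interval $[\tau,1]$, whose length is at most $2/n$. The instances are thus log-concave with rewards in $[0,1]$, and both surpluses are at most $2s/n$. Every arm fails to be good in one of the instances, where its gap is at least
\[
s\,(\tau-2/3)\ge s\,(2^{-1/2}-0.01-2/3)\ge0.03\,s.
\]
By \eqref{eq:shock}, we may take $\alpha_0=20s^2$ and $\alpha_1=80s^2/n^2$. Then $M\alpha_0\le1/4$ and $k\alpha_1\le k/(Mn^2)\le1/4$. Since $k/n\le M/5000$, Lemma~\ref{lem:twopoint} gives regret at least
\[
s\Bigl(\frac{0.03M}{32}-\frac{2k}{n}\Bigr)\ge\frac{sM}{2000}=\frac{\sqrt{T-k}}{18000}.\qedhere
\]
\end{proof}

\end{document}
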